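# A Short Proof of Residual Energy Bounds for Kronecker-Structured Subspace Detection with Missing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the test of whether a partly observed matrix belongs to a given Kronecker-structured (KS) subspace. The main theorem of Jindal and Nokleby bounds the observed residual energy on both sides. As printed it is false, and we give counterexamples to three of its parameters. We prove the same inequality with those parameters corrected, using one lemma on sampled quadratic forms and Hoeffding's inequality. When single entries are sampled instead of whole rows and columns, the lemma also gives the printed constants, provided coherence is measured on the residual.

## I. Introduction

Deciding whether a signal lies in a known subspace is a basic task in radar, imaging and communications [1]. When entries are missing, one fits the subspace to the observed entries and measures the energy left over. For vectors, [2] shows that this energy is nearly proportional to the full residual energy. Related bounds are used for matrix completion in [3] and for third-order tensors in [4]. Jindal and Nokleby [5] state such a bound for a KS subspace when whole rows and columns are missing.

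The argument of [5] follows [2], which is the closest earlier proof we know. It expands the least-squares solution and bounds three quantities separately: the sampled energy, a cross term, and the inverse Gram matrices. In [5], the first two steps treat the entries of a random submatrix as independent, which they are not. **Theorem 1 of [5] is false as printed, so we prove a corrected form of it.**

In this work we never solve the least-squares problem. We bound its objective from below at all points at once, accurately along the residual and crudely along the subspace. One exponential moment does this, and neither a cross term nor an inverse Gram matrix has to be estimated.

Several ingredients are known. Adjoining the residual to the subspace is standard in sketched regression [6]. Spectral bounds with both additive and multiplicative error appear in [7], and reducing one mode at a time appears in [8]. The matrix Laplace transform method is from [9], [10]. What we add is the unequal weighting of residual and subspace, and the use of a parallelogram identity to join the two modes.

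Section II sets up the model and recalls the claim of [5]. Section III proves the bounds, Section IV shows why corrections are needed, and Section V applies the result to detection. Section VI concludes.

***Mathematical Notation:*** For a list $\Omega$ of positions, $\|Z\|_\Omega^2$ is the **mean** of $Z_{ij}^2$ over $\Omega$. For $\Omega=I\times J$ we write $\|Z\|_{I,J}$. A star stands for all indices, and $\|Z\|=\|Z\|_{*,*}$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order.

## II. Model Definition

Let $A\in\mathbb R^{m_1\times n_1}$ and $B\in\mathbb R^{m_2\times n_2}$ have full column rank, and let $U^A,U^B$ be the orthogonal projections onto their ranges. The KS subspace is $\mathcal D=\{AXB^T:X\in\mathbb R^{n_1\times n_2}\}$. The coherences of $A$ and $B$ enter through
$$d_1=n_1\mu(A)=m_1\max_i\|U^Ae_i\|_2^2,\qquad d_2=n_2\mu(B)=m_2\max_j\|U^Be_j\|_2^2 .$$

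**Lemma 1.** *For all $W\in\mathcal D$, all $i,j$, and every list $J$ of columns,*
$$\|W\|_{i,J}^2\le d_1\|W\|_{*,J}^2,\qquad \|W\|_{*,j}^2\le d_2\|W\|^2,\qquad W_{ij}^2\le d_1d_2\|W\|^2 .$$

*Proof.* See Appendix B.

The residual of a signal $Y$ is $R=Y-U^AYU^B$, which is orthogonal to $\mathcal D$. The coherence of a nonzero matrix is $\mu(Z)=\max_{i,j}Z_{ij}^2/\|Z\|^2\ge1$.

### A. Missing Signals

We consider two patterns of observation.

- *Row and column sampling:* $\Omega=I\times J$, where $I$ and $J$ are independent uniform samples of $k_1\le m_1$ rows and $k_2\le m_2$ columns.
- *Entry sampling:* $\Omega$ is a uniform sample of $k$ positions.

As in [5], samples are drawn without replacement. Theorems 1 and 2 also hold with replacement, by the same proofs.

The observed residual energy is
$$T_\Omega=\min_{W\in\mathcal D}\sum_{(i,j)\in\Omega}(Y_{ij}-W_{ij})^2 .$$
For $\Omega=I\times J$ this equals the statistic $\|Y_\Omega-U^A_\Omega Y_\Omega U^B_\Omega\|_F^2$ of [5]. Here $U^A_\Omega,U^B_\Omega$ project onto the ranges of the row submatrices $A_I,B_J$.

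If $R=0$, then $T_\Omega=0$ and there is nothing to prove. Otherwise scale $Y$ so that $\|R\|=1$, and put $\mu=\mu(R)$. Then $R_{ij}^2\le\mu$, and the ratio to be bounded is
$$\tau:=\frac{m_1m_2}{|\Omega|}\,\frac{T_\Omega}{\|R\|_F^2}=\min_{W\in\mathcal D}\|R+W\|_\Omega^2 .\tag{1}$$

Fix $0<\delta<1/8$, since the claim below is empty for larger $\delta$. Put
$$L=\log\frac1\delta,\qquad \ell=\log\frac{n_1n_2}\delta,\qquad \ell_i=\log\frac{2n_i}\delta,\qquad \rho=\frac{d_1m_2+d_2m_1}{2k_1k_2}.$$
Theorem 1 of [5] concerns row and column sampling with
$$k_i\ge\tfrac83d_i\ell_i\qquad(i=1,2).\tag{2}$$
It asserts that, with probability at least $1-8\delta$,
$$1-\alpha-\frac{(1+\beta)^2}{(1-\gamma_1)(1-\gamma_2)}\,\rho\ \le\ \tau\ \le\ 1+\alpha,\tag{3}$$
where
$$\alpha=\mu\sqrt{\frac{2L}{k_1k_2}},\qquad \beta=\sqrt{\frac{4\mu L}{m_1/d_1+m_2/d_2}},\qquad \gamma_i=\sqrt{\frac{8d_i\ell_i}{3k_i}}.\tag{4}$$
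In [5], $\mu(Y)$ stands in place of $\mu$. We have also fixed two index misprints, in $\beta$ and $\gamma_2$, which do not affect our counterexamples. If some $\gamma_i=1$, the left side of (3) is read as $-\infty$.

## III. Main Results

**Theorem 1.** *Under row and column sampling, with probability at least $1-6\delta$,*
$$1-\alpha_*-4\ell\Big(\frac{d_1}{k_1}+\frac{d_2}{k_2}\Big)\le\tau\le1+\alpha_*,\qquad \alpha_*=5\mu\sqrt{\frac{L}{\min(k_1,k_2)}}.\tag{5}$$
*In particular, under (2), inequality (3) holds with $\alpha_*$ in place of $\alpha$ and $\beta_*=\max\{0,\sqrt{8p\ell}-1\}$ in place of $\beta$, where $p=\max_i k_i/m_i$.*

The lower bound comes from the following lemma, proved in Appendix C.

**Lemma 2.** *Let $(\mathcal W,|\cdot|)$ be a Euclidean space of dimension at most $n_1n_2$. Let $q_1,\dots,q_m$ be quadratic forms on $\mathbb R\times\mathcal W$ with*
$$0\le q_i(t,w)\le\big(\sqrt\mu\,|t|+\sqrt d\,|w|\big)^2 .$$
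*Let $\bar q$ be their mean, and let $\hat q$ be the mean of a uniform sample of $k$ of them. Fix $y>0$ and put*
$$x=\sqrt{\frac{\mu L}{2k}},\qquad \eta=x+\frac{d\ell}{2yk}.$$
*Then, with probability at least $1-2\delta$,*
$$\hat q(1,w)\ge(1-\eta)\,\bar q(1,w)-x-y|w|^2\qquad\text{for all }w\in\mathcal W .$$

*Proof of Theorem 1.* Put $s=\mu\sqrt{L/(2\min(k_1,k_2))}$ and $\epsilon_i=d_i\ell/k_i$, and note that $7s\le\alpha_*$. Apply Hoeffding's inequality (Theorem 3 in Appendix A) to $J$, and then to $I$ given $J$. With probability at least $1-2\delta$,
$$\|R\|_{*,J}^2\le1+s,\qquad \|R\|_{I,J}^2\le1+2s .\tag{6}$$
Taking $W=0$ in (1) gives the upper bound.

For the lower bound we may assume $7s+4\epsilon_1+4\epsilon_2<1$, because $\tau\ge0$. We use Lemma 2 once for each mode, with $y=1/4$ and $(k,d)=(k_i,d_i)$. Its parameters then satisfy $x_i\le s$ and $\eta_i\le s+2\epsilon_i<1/2$. Both times, its hypothesis follows from Lemma 1 and the triangle inequality.

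*Columns.* Take $q_j(t,W)=\|tR+W\|_{*,j}^2$, with $\mathcal W=\mathcal D$ normed by $\|\cdot\|$. By orthogonality, $\bar q(1,W)=1+\|W\|^2$. So, with probability at least $1-2\delta$, every $W\in\mathcal D$ satisfies
$$\|R+W\|_{*,J}^2\ge(1-\eta_2)(1+\|W\|^2)-s-\tfrac14\|W\|^2\ge1-2s-2\epsilon_2 .\tag{7}$$

*Rows.* Condition on $J$. Take $q_i(t,W)=\|tR+W\|_{i,J}^2$, where $\mathcal W$ is $\mathcal D$ restricted to the columns $J$ and normed by $\|\cdot\|_{*,J}$. Since $\frac14\le\frac12(1-\eta_1)$, with probability at least $1-2\delta$ every $W\in\mathcal D$ satisfies
$$\|R+W\|_{I,J}^2\ge(1-\eta_1)\Big[\|R+W\|_{*,J}^2-\tfrac12\|W\|_{*,J}^2\Big]-s .\tag{8}$$

By the parallelogram identity, the bracket equals
$$2\|R+W/2\|_{*,J}^2-\|R\|_{*,J}^2 .$$
By (6) and (7), this is at least $1-5s-4\epsilon_2$. Hence, with probability at least $1-6\delta$,
$$\tau\ge(1-\eta_1)(1-5s-4\epsilon_2)-s\ge1-7s-2\epsilon_1-4\epsilon_2,$$
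which proves (5). The last assertion follows from $d_1/k_1+d_2/k_2\le2p\rho$ and $(1+\beta_*)^2\ge8p\ell$. ∎

The constants (4) were computed as if $k_1k_2$ entries were sampled individually. In that model they are valid, and one use of the lemma proves it.

**Theorem 2.** *Under entry sampling, suppose that $\epsilon:=d_1d_2\ell/k\le3/16$. With probability at least $1-3\delta$,*
$$1-\sqrt{\frac{2\mu L}k}-\frac43\epsilon\le\tau\le1+\mu\sqrt{\frac L{2k}} .\tag{9}$$
*In particular, if $k=k_1k_2$ with $k_i\le m_i$ satisfying (2), then (3) holds with the constants (4). It remains true when $\beta,\gamma_1,\gamma_2$ are replaced by zero.*

*Proof.* The upper bound is Hoeffding's inequality at $W=0$. For the lower bound, apply Lemma 2 to the forms $(tR_{ij}+W_{ij})^2$, with $\mathcal W=\mathcal D$, $d=d_1d_2$ and $y=3/8$. Then $\eta=x+\frac43\epsilon$. We may assume $2x+\frac43\epsilon<1$, so that $\eta<\frac12+\frac23\epsilon\le\frac58$. With probability at least $1-2\delta$, every $W\in\mathcal D$ therefore satisfies
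$$\|R+W\|_\Omega^2\ge(1-\eta)(1+\|W\|^2)-x-\tfrac38\|W\|^2\ge1-2x-\tfrac43\epsilon .$$
This proves (9).

Now let $k=k_1k_2$ and assume (2). Since $\ell_i>2$, we have $\ell\le\ell_1+\ell_2\le\ell_1\ell_2$. Thus $\epsilon\le(3/8)^2<3/16$, and
$$\frac43\epsilon\le\frac43\cdot\frac{d_2(d_1\ell_1)+d_1(d_2\ell_2)}{k_1k_2}\le\frac{d_2k_1+d_1k_2}{2k_1k_2}\le\rho .$$
Both square-root terms in (9) are at most $\alpha$, because $\mu\ge1$. ∎

## IV. Analysis and Counterexamples

Theorem 1 changes the coherence, $\alpha$ and $\beta$. We show that none of the three can be kept as printed.

In the first two examples, $A=B=\mathbf 1$ is the all-ones vector, $m_1=m_2=2r$, $k_1=k_2=r$, $\delta=1/100$ and $r\to\infty$. Then (2) holds for large $r$. For bounded coherence, the left side of (3) is $1-\alpha-O(1/r)$, and the printed $\alpha$ is $O(1/r)$.

**Example 1: the coherence must be that of the residual, as it is in [2].** Let $Y=\mathbf 1\mathbf 1^T+e_1e_1^T$. Then $\mu(Y)\le4$ and $R\ne0$, so the lower bound computed with $\mu(Y)$ tends to 1. But with probability $3/4$ the position $(1,1)$ is missed, and then $\tau=0$.

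**Example 2: $\alpha$ must change.** Let $Y=uv^T$, where $u$ is the indicator of the first $r$ rows and $v$ has entries $\pm1$ summing to zero. Then $R=Y$ and $\mu=2$. If $N$ of the first $r$ rows are sampled, taking $W=0$ in (1) gives $\tau\le2N/r$.

The variable $N$ is hypergeometric, and $\sqrt r\,(2N/r-1)$ converges in law to a centered normal of variance $1/2$. So the lower bound in (3) fails with probability at least $1/2-o(1)>8\delta$ whenever $\alpha=o(r^{-1/2})$. This refutes the printed $\alpha$ and shows that $\alpha_*$ has the right order in $r$.

The same signal refutes Theorem 2 of [5], which observes the union of the sampled rows and columns, if its statistic is read as $T_\Omega$. There $\tau\le2(N+r)/(3r)$, while the claimed lower bound is again $1-O(1/r)$.

**Example 3: changing $\alpha$ alone is not enough.** Let $r\to\infty$ and $\delta=r^{-4}$. Split the rows into $n_1=r^3$ blocks of size $h=2r^2$, and let the columns of $A$ be the block indicators. Take $k_1=r^4$, $B=\mathbf 1$ and $k_2=m_2=r^6$. Let $Y=u\mathbf 1^T$, where $u$ has entries $\pm1$ summing to zero on each block.

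Then $R=Y$, all coherences equal 1, and $\beta,\gamma_1,\gamma_2\to0$. Also $\alpha_*=o(1/r)$ and $\rho\sim1/(2r)$. If (3) held with probability $1-8\delta$ for the printed $\beta$ and some $\alpha=O(\alpha_*)$, then $\tau\ge0$ would give $\mathbb E(1-\tau)\le(\frac12+o(1))/r$.

Let $N_c$ be the number of sampled rows in block $c$, and let $S_c$ be the sum of $u$ over them. Fitting a constant on each block gives
$$1-\tau=\frac1{k_1}\sum_{c:N_c>0}\frac{S_c^2}{N_c},\qquad\text{where}\quad \mathbb E[S_c^2\mid N_c]=\frac{N_c(h-N_c)}{h-1}.$$
Since $\mathbb EN_c=r$ and $\mathbb P[N_c=0]\le e^{-r}$,
$$\mathbb E(1-\tau)\ge\frac{n_1}{k_1}\Big(1-e^{-r}-\frac rh\Big)=\frac{1-o(1)}r,$$
a contradiction.

For highly incomplete signals, meaning $p\le1/(8\ell)$, we have $\beta_*=0$, so Theorem 1 allows the printed $\beta$. For denser samples the short proof costs a factor of at most $8\ell$ in the $\rho$ term. The next statement removes that logarithm. Its proof, in Appendix D, uses heavier tools, and nothing else in the paper depends on it.

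**Proposition 1.** *There is an absolute constant $C$ such that, under row and column sampling and (2), inequality (3) holds with probability at least $1-8\delta$ for $\alpha=C\alpha_*$ and $\beta=C$.*

## V. Matched Subspace Detection

Consider $\mathcal H_0:Y\in\mathcal D$ against $\mathcal H_1:Y\notin\mathcal D$ without noise, and reject $\mathcal H_0$ when $T_\Omega>0$. This test never raises a false alarm. Under $\mathcal H_1$, Theorem 1 gives $\tau\ge1/2$ with probability at least $1-6\delta$ as soon as
$$k_i\ge\max\{32d_i\ell,\ 400\mu^2L\}\qquad(i=1,2).$$
For bounded coherences, these sample sizes do not grow with $m_1$ or $m_2$. By comparison, the lower bound in (3) can be positive only when $k_1k_2>(d_1m_2+d_2m_1)/2$.

## VI. Conclusion

One inequality for sampled quadratic forms replaces the three-term analysis of the residual energy. Used once, it gives the constants of [5] under entry sampling. Used once per mode, it gives a corrected theorem for missing rows and columns, where the printed constants fail.

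## Appendix A: Concentration Inequalities

Both results concern a uniform sample of size $k$ from a finite list, drawn with or without replacement.

**Theorem 3 (Hoeffding [11]).** *If the list lies in $[0,\mu]$, the sample mean exceeds the list mean by more than $\mu\sqrt{L/(2k)}$ with probability at most $\delta$. The same holds for deviations below the mean.*

**Theorem 4 (Tropp [10, Lemma 3.4]).** *If the sample $X_1,\dots,X_k$ consists of symmetric matrices and $F$ is a fixed symmetric matrix, then*
$$\mathbb E\operatorname{tr}\exp\Big(F+\sum_{j=1}^kX_j\Big)\le\operatorname{tr}\exp\big(F+k\log\mathbb Ee^{X_1}\big).$$

This is the inequality from which [10] derives the matrix Bernstein bound. It is stated there for independent summands, one of which may be the constant $F$. It passes to sampling without replacement because $\operatorname{tr}\exp$ is convex; see [11, Theorem 4] and [12].

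## Appendix B: KS Coherence

*Proof of Lemma 1.* If $w$ lies in the range of $A$, then $w_i^2=\langle U^Ae_i,w\rangle^2\le d_1\|w\|_2^2/m_1$. Averaging this over the columns of $W$ listed in $J$ gives the first inequality. The same argument for the rows of $W$ gives the second. The third follows from the first, with $J=\{j\}$, and the second. ∎

## Appendix C: Signal Residual Energy

*Proof of Lemma 2.* Give $\mathbb R\times\mathcal W$ the squared norm
$$g(t,w)=\frac{kx}{L}\,t^2+\frac{ky}{\ell}\,|w|^2 .$$
By Cauchy–Schwarz,
$$q_i\le\Big(\frac{\mu L}{kx}+\frac{d\ell}{ky}\Big)g=2\eta\,g .$$
Choose a $g$-orthonormal basis whose first vector spans $\mathbb R\times\{0\}$. In this basis $q_i$ has a matrix $Q_i$ with eigenvalues in $[0,2\eta]$. The form $k(xt^2+y|w|^2)$ has the matrix $H=\operatorname{diag}(L,\ell,\dots,\ell)$. Let $\bar Q$ and $\hat Q$ be the matrices of $\bar q$ and $\hat q$.

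For $0\le z\le2\eta$ we have $e^{-z}\le1-z+z^2/2\le1-(1-\eta)z$. Also $\log z\le z-1$ for $z>0$. So, for a uniform index $i$,
$$\log\mathbb Ee^{-Q_i}\preceq\mathbb Ee^{-Q_i}-\mathrm{Id}\preceq-(1-\eta)\bar Q .$$
Put $M=k(1-\eta)\bar Q-H-k\hat Q$. Theorem 4 and the monotonicity of $\operatorname{tr}\exp$ give
$$\mathbb E\operatorname{tr}e^M\le\operatorname{tr}e^{-H}\le e^{-L}+n_1n_2e^{-\ell}=2\delta .$$
If $M$ has a positive eigenvalue, then $\operatorname{tr}e^M>1$. By Markov's inequality, $M\preceq0$ with probability at least $1-2\delta$. Evaluating this form at $(1,w)$ and dividing by $k$ proves the lemma. ∎

## Appendix D: Removing the Logarithm for Dense Samples

This appendix follows the three-term route of [2]. It uses two further facts about a sample of size $k$ drawn without replacement.

(a) *Matrix Chernoff bound [13].* Suppose the vectors $a_i\in\mathbb R^n$ satisfy $\|a_i\|_2^2\le d$, and $a_ia_i^T$ has mean $\mathrm{Id}$. Then the sample mean of $a_ia_i^T$ has an eigenvalue below $1-\theta$ with probability at most $ne^{-\theta^2k/(2d)}$, for $0<\theta<1$.

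(b) *Talagrand–Bousquet bound.* Suppose the vectors $v_i$ have mean zero, $\|v_i\|_2\le K$, $\mathbb E\|v_i\|_2^2\le V$, and $\mathbb E\langle z,v_i\rangle^2\le\sigma^2$ for all unit $z$. Then, with probability at least $1-\delta$, their sample mean has norm at most
$$2\sqrt{V/k}+\sigma\sqrt{2L/k}+4KL/(3k).$$
This is [14, Theorem 2] for the functions $\langle z,\cdot\rangle/K$. We have bounded the expected supremum by $\sqrt{kV}$ and used $2\sqrt{ab}\le a+b$.

*Proof of Proposition 1.* Take $s$ as in the proof of Theorem 1. By Theorem 3, with probability at least $1-4\delta$, both $\|R\|_{*,J}^2$ and $\|R\|_{I,J}^2$ lie within $2s\le\alpha_*$ of 1. This gives the upper bound. For the lower bound we may assume $\alpha_*\le1$.

Choose the bases so that $A^TA=m_1\mathrm{Id}$ and $B^TB=m_2\mathrm{Id}$. Their rows then satisfy $\|a_i\|_2^2\le d_1$ and $\|b_j\|_2^2\le d_2$. Put $G_1=A_I^TA_I/k_1$ and $G_2=B_J^TB_J/k_2$. By (2) and (a) with $\theta=7/8$, both are at least $\mathrm{Id}/8$ with probability at least $1-\delta$. On that event,
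$$\tau=\|R\|_{I,J}^2-\|G_1^{-1/2}SG_2^{-1/2}\|_F^2,\qquad S=\frac{A_I^TR_{I,J}B_J}{k_1k_2}.$$

Put $u_i=R_{i,J}^T/\sqrt{k_2}$ and $u_j'=A^TR_{*,j}/m_1$. Let $E_1$ be the mean of $a_iu_i^T$ over $I$ minus its mean over all rows. Let $E_2$ be the mean of $b_ju_j'^T$ over $J$; its mean over all columns is zero because $A^TRB=0$. Then $S=E_1B_J/\sqrt{k_2}+E_2^T$. Since $B_JG_2^{-1/2}/\sqrt{k_2}$ has orthonormal columns,
$$\|G_1^{-1/2}SG_2^{-1/2}\|_F\le\sqrt8\,\|E_1\|_F+8\|E_2\|_F .$$

We have $\|u_i\|_2=\|R\|_{i,J}$ and, by Bessel's inequality, $\|u_j'\|_2\le\|R\|_{*,j}$. So in both families the squared norms are at most $\mu$, and their mean is at most 2 whenever $\|R\|_{*,J}^2\le2$. For any matrix $Z$,
$$\mathbb E(a_i^TZu_i)^2\le\mu\,\mathbb E\|Z^Ta_i\|_2^2=\mu\|Z\|_F^2,$$
and likewise for the second family. Thus (b) applies to $E_2$, and to $E_1$ given such a $J$, with $K=2\sqrt{d_i\mu}$, $V=2d_i$ and $\sigma^2=\mu$. Using $d_iL\le3k_i/8$, outside a further event of probability at most $2\delta$ we get
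$$\|E_i\|_F\le2\sqrt{2d_i/k_i}+4\sqrt{\mu L/k_i}\qquad(i=1,2).$$
Finally, $\mu L/k_i\le\alpha_*^2\le\alpha_*$ and $d_1/k_1+d_2/k_2\le2\rho$. Hence $\tau\ge1-C\alpha_*-C\rho$ for an absolute constant $C$, with probability at least $1-7\delta$. ∎
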